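\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\prf}{\par\medskip\noindent\textit{Proof.} }
\newcommand{\cqfd}{\hfill$\square$\par\medskip}

\title{Sharp error bounds for shallow ReLU networks\\ on Korobov spaces in curvilinear coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many units a shallow ReLU network needs to approximate functions that have bounded mixed derivatives in a given analytic coordinate system. For derivatives of order two and accuracy $\epsilon$ the answer is $\epsilon^{-\gamma/2}$, where $\gamma\in[1,d]$ is an explicit rational number obtained by counting principal curvatures. In dimension $d\geq3$, the sparse grid value $\gamma=1$ occurs for projective coordinates only, and $\gamma\geq3/2$ for all others. For generic coordinates $\gamma=d$, so one hidden layer suffers the full curse of dimensionality, whereas two hidden layers achieve the sparse grid exponent in every coordinate system.
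\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A \textit{shallow} network of \textit{size} $N$ is a function
\begin{equation}
f_N(x)=\sum_{i=1}^N\alpha_i\,\sigma(w_i\cdot x+b_i),\qquad \alpha_i,b_i\in\R,\quad x,w_i\in\R^d.
\label{shallow}
\end{equation}
A \textit{deep} network composes several layers of such units. Its \textit{depth} counts the hidden layers and its size counts all the units. Unless we say otherwise, $\sigma$ is the \textit{ReLU} function $\sigma(t)=\max(0,t)$. We never restrict the magnitude of the weights.

For which functions is depth needed to escape the curse of dimensionality? Montanelli and Du \cite{MD} proposed to study this question on \textit{Korobov spaces}, which are defined by bounds on mixed derivatives. By emulating \textit{sparse grids} \cite{BG}, they showed that deep networks reach accuracy $\epsilon$ on the Korobov space $X^{2,\infty}$ with size $\epsilon^{-1/2}$, up to logarithms. The classical size for the Sobolev space $W^{2,\infty}$ is $\epsilon^{-d/2}$. Their discussion raises two issues. First, they asked for a lower bound showing that shallow networks remain subject to the curse on Korobov spaces. Second, following Trefethen \cite{Tre}, they warned that mixed smoothness is tied to the coordinate axes. We will see that the two issues are connected: the geometry of the axes decides whether such a lower bound holds.

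Much has been learned since about Cartesian coordinates; see Table~\ref{known}. The deep estimate was extended to mixed Besov spaces by Suzuki \cite{Suz}, and was improved to a nearly optimal bound in terms of width and depth by Yang and Lu \cite{YL} and Yang and Fan \cite{YF}. Blanchard and Bennouna \cite{BB} obtained exponents independent of $d$ with two hidden layers. For one hidden layer, Liu, Mao and Zhou \cite{LMZ} obtained the exponent $5d/(2d+4)$, which is bounded but much larger than $1/2$.

\begin{table}[ht]
\caption{\textit{Earlier upper bounds for uniform accuracy $\epsilon$, in Cartesian coordinates. Logarithmic factors are omitted.}}
\centering\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\toprule
 & \textbf{Shallow} & \textbf{Deep}\\
\midrule
$W^{2,\infty}$ & size $\epsilon^{-d/2}$ \cite{MSX} & size $\epsilon^{-d/2}$ \cite{Yar}; width $\times$ depth $\epsilon^{-d/4}$ (see \cite{YF})\\
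$X^{2,\infty}$ & size $\epsilon^{-5d/(2d+4)}$ \cite{LMZ} & size $\epsilon^{-1/2}$ \cite{MD}; width $\times$ depth $\epsilon^{-1/4}$ \cite{YF,YL}\\
\bottomrule
\end{tabular}
\label{known}
\end{table}

Lower bounds that separate one layer from two are known for particular families of functions. Oskolkov \cite{Osk} and Konovalov, Leviatan and Maiorov \cite{KLM} showed that, for radial functions in $L^2$, sums of $n^{d-1}$ ridge functions do essentially no better than polynomials of degree proportional to $n$. Eldan and Shamir \cite{ES} and Daniely \cite{Dan} proved separations that are exponential in $d$ for rotation invariant targets, and Venturi et al.\ \cite{VJOB} did so for certain piecewise oscillatory ones. These works indicate that a function is hard for shallow networks when its Fourier transform is spread over many directions.

In this paper we fix an arbitrary analytic coordinate system $\Phi=(\Phi_1,\ldots,\Phi_d)$ on the cube and consider the functions $g\circ\Phi$, with $g$ in a Korobov space. These are the functions for which a sparse grid laid out along the curvilinear axes is efficient. For a nonempty set $S\subset\{1,\ldots,d\}$, let $\kappa_S$ be the largest number of nonzero principal curvatures of a hypersurface whose equation involves only the coordinates $\Phi_j$, $j\in S$. We call
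\begin{equation}
\gamma=\gamma(\Phi)=\max_S\frac{1+\kappa_S}{|S|}
\label{gamma}
\end{equation}
the \textit{effective dimension} of $\Phi$. Our main result (Theorem~1) is that, for mixed derivatives of order $m$, the smallest size of a shallow ReLU network that guarantees accuracy $\epsilon$ satisfies
\begin{equation}
c\,\epsilon^{-\max(\gamma/m,\,1/2)}\leq N\leq C\,\epsilon^{-\max(\gamma/m,\,1/2)}\,|\log\epsilon|^{C_d}.
\label{main}
\end{equation}
The upper bound holds in the uniform norm and the lower bound already in $L^2$.\footnote{As in \cite{MD}, the dimension is fixed, $\epsilon$ tends to zero, and the curse of dimensionality refers to the exponent of $1/\epsilon$. The constants depend on $d$ and $\Phi$.} We also identify the coordinate systems for which $\gamma$ takes its extreme values $1$ and $d$.

Table~\ref{new} shows the consequences for $m=2$. In Cartesian coordinates, one layer already attains the exponent of the deep networks of \cite{MD}. In dimension $d\geq3$ this property characterizes projective coordinates, and it can fail even when every coordinate surface is a hyperplane. After an arbitrarily small generic bending of the axes, shallow networks gain nothing from mixed smoothness, while networks of depth two keep the sparse grid exponent. The separation that Montanelli and Du asked for is thus true in an open and dense set of coordinate systems, although it is false in the Cartesian one.

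\begin{table}[ht]
\caption{\textit{Results of this paper for $g\circ\Phi$ with $g\in X^{2,\infty}$ and $d\geq3$. The sizes at depth $1$ are necessary and sufficient; those at depth $2$ are sufficient. Logarithmic factors are omitted.}}
\centering\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
\textbf{Coordinates} & $\gamma$ & \textbf{Depth 1} & \textbf{Depth 2}\\
\midrule
Cartesian or projective & $1$ & $\epsilon^{-1/2}$ & $\epsilon^{-1/2}$\\
$(x_1,\,x_2/(1+x_3),\,x_3,\ldots,x_d)$ & $3/2$ & $\epsilon^{-3/4}$ & $\epsilon^{-1/2}$\\
One family of surfaces bent in $k-1$ directions, see \eqref{bent} & $k$ & $\epsilon^{-k/2}$ & $\epsilon^{-1/2}$\\
Generic & $d$ & $\epsilon^{-d/2}$ & $\epsilon^{-1/2}$\\
\bottomrule
\end{tabular}
\label{new}
\end{table}

A change of coordinates leaves the order of the metric entropy of the class unchanged, so the dependence on $\gamma$ in \eqref{main} cannot be detected by counting parameters. We count hyperplanes instead. Section~\ref{sec2} sets up the function spaces and the geometry, and Section~\ref{sec3} contains the error bounds. The longer auxiliary proofs are in the appendices.

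%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Korobov spaces and curvilinear coordinates}\label{sec2}

Throughout, $d\geq2$, $\Omega=[0,1]^d$, $m\geq1$ is an integer and $2\leq q\leq p\leq\infty$. A \textit{coordinate system} is an injective map $\Phi:\Omega\to\Omega$ that is real analytic near $\Omega$ and has an invertible Jacobian matrix at every point. The letters $c$ and $C$ denote positive constants that may depend on $d,m,p,q,\Phi$ and may change from line to line. The dot product is bilinear, also for complex vectors, and $\sinc t=(\sin t)/t$.

\subsection{Korobov spaces and dyadic blocks}

The Korobov space $X^{m,p}$ consists of the functions $g$ on $\Omega$ for which
\begin{equation}
\|g\|_{m,p}=\max_{|k|_\infty\leq m}\|D^kg\|_{L^p(\Omega)}
\end{equation}
is finite.\footnote{In \cite{MD}, $m=2$, the functions vanish on $\partial\Omega$, and the norm is that of $\partial_1^2\cdots\partial_d^2g$, which is equivalent to ours on such functions. Our lower bounds only use functions supported inside the open cube, so all our results hold with that definition as well.} We write $N_\Phi(\epsilon)$ for the least $N$ such that every $g$ with $\|g\|_{m,p}\leq1$ admits a network \eqref{shallow} with
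\begin{equation}
\|g\circ\Phi-f_N\|_{L^q(\Omega)}\leq\epsilon.
\end{equation}

We will use the trigonometric form of the hierarchical expansion. Applying a univariate extension operator in each variable, we extend $g$ to a $2\pi$-periodic function with comparable norm. Tensor products of differences of consecutive dyadic de la Vall\'ee Poussin means then give the standard decomposition \cite{DTU}
\begin{equation}
g=\sum_{k\in\mathbb N_0^d}g_k,\qquad \|g_k\|_{L^p(\T^d)}\leq C\,2^{-m|k|_1}\|g\|_{m,p},
\label{blocks}
\end{equation}
where $g_k$ is a real trigonometric polynomial whose frequencies $\xi\in\Z^d$ satisfy $|\xi_j|\leq2^{k_j+1}$ for all $j$. We call any such polynomial a \textit{block of level $k$}.

\subsection{Tangent hyperplanes}

Write $\tilde x=(x,1)$, and identify $\eta\in\R^{d+1}$ with the affine function $x\mapsto\eta\cdot\tilde x$. The tangent hyperplane at $x$ to the level set of a function $\phi$ is the zero set of
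\begin{equation}
v_\phi(x)=\big(\nabla\phi(x),\,-x\cdot\nabla\phi(x)\big)\in\R^{d+1}.
\end{equation}
This vector is itself a gradient. If $\tilde\phi(x,s)=\phi(x/s)$, then
\begin{equation}
\nabla\tilde\phi(x,s)=s^{-1}v_\phi(x/s).
\label{lift}
\end{equation}
Put $v_j=v_{\Phi_j}$ and $\Phi_S=(\Phi_j)_{j\in S}$, and define
\begin{equation}
\Psi_S(x,\xi)=\sum_{j\in S}\xi_jv_j(x),\qquad \rho_S=\max_{\Omega\times\R^S}\rank D\Psi_S-1.
\end{equation}
Thus $\rho_S$ is the dimension of the family of hyperplanes that are tangent to some fiber of $\Phi_S$.

To compute it, fix $(x,\xi)$ with $\xi\neq0$, and let
\[
A=D\Phi_S(x),\qquad w=A^T\xi,\qquad H=\nabla^2(\xi\cdot\Phi_S)(x),\qquad T=\ker A.
\]
After composition with the isomorphism $(\eta',\eta_{d+1})\mapsto(\eta',-\eta'\cdot x-\eta_{d+1})$, the differential of $\Psi_S$ becomes
\begin{equation}
(h,\zeta)\mapsto(Hh+A^T\zeta,\;w\cdot h).
\label{diff}
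\end{equation}
The vectors $A^T\zeta$ span $T^\perp$. Hence, with $P_T$ the orthogonal projection onto $T$,
\begin{equation}
\rank D\Psi_S(x,\xi)=|S|+1+\rank\big(P_TH|_{w^\perp}\big),
\label{rank}
\end{equation}
and in particular $|S|\leq\rho_S\leq d$. The same computation applies to a single function $\phi$ with $\nabla\phi(x)\neq0$. It shows that $(x,t)\mapsto t\,v_\phi(x)$ has rank $2+\kappa$ at $(x,1)$, where $\kappa$ is the rank of the quadratic form $\nabla^2\phi$ on $\nabla\phi^\perp$. This $\kappa$ is the number of nonzero principal curvatures of the level set of $\phi$ at $x$.

The number $\kappa_S$ of the introduction is, precisely, the maximum of $\kappa$ over all $\phi=u\circ\Phi_S$ with $u$ smooth on $\R^S$, and over all interior points where $\nabla\phi\neq0$.

\stmt{Proposition 1} \textit{For every nonempty $S$ we have $\rho_S=1+\kappa_S$. Consequently $\gamma=\max_S\rho_S/|S|$ and $1\leq\gamma\leq d$.}

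\prf If $\phi=u\circ\Phi_S$, then $t\,v_\phi(x)=\Psi_S(x,t\nabla u(\Phi_S(x)))$. Comparing ranks gives $2+\kappa_S\leq\rho_S+1$.

Conversely, take an interior point $x$ and $\xi\neq0$ at which \eqref{rank} is maximal. Split $w^\perp=T\oplus T'$ orthogonally, so that $\dim T'=|S|-1$, and write the form $H$ on $w^\perp$ as
\[
\begin{pmatrix}H_0&B\\B^T&H_1\end{pmatrix}.
\]
By \eqref{rank}, $\rho_S=|S|+\rank(H_0\;B)$. Let $u$ be quadratic, with gradient $\xi$ at $\Phi_S(x)$ and Hessian $Q$. Then $\nabla\phi(x)=w$ and $\nabla^2\phi(x)=H+A^TQA$. Since $A$ vanishes on $T$ and is injective on $T'$, we can choose $Q$ so that $H_1$ is replaced by $t^{-1}I$, for any real $t\neq0$, while $H_0$ and $B$ are unchanged. Taking a Schur complement,
\[
\kappa=|S|-1+\rank(H_0-tBB^T).
\]
Now consider the complex value $t=i$. If $(H_0-iBB^T)z=0$, the imaginary part of $\bar z\cdot(H_0-iBB^T)z$ gives $B^Tz=0$, and then $H_0z=0$. So $H_0-iBB^T$ has the same rank as $(H_0\;B)$. Minors are polynomials in $t$, so the rank is at least as large for some real $t\neq0$. This gives $\kappa_S\geq\rho_S-1$.\cqfd

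\subsection{The effective dimension}

Let us look at two examples. For $2\leq k\leq d$ and $0<\tau<1/d$, the map
\begin{equation}
\Phi(x)=\big(x_1+\tau x_1(1-x_1)(x_2^2+\cdots+x_k^2),\;x_2,\ldots,x_d\big)
\label{bent}
\end{equation}
takes the cube bijectively onto itself. Evaluating \eqref{rank} at $(\frac12,0,\ldots,0)$ gives $\rho_{\{1\}}\geq k$. Every $\Psi_S$ takes its values in a subspace of dimension at most $k+|S|$, so $\rho_S\leq k+|S|-1\leq k|S|$. Therefore $\gamma=k$, however small $\tau$ is.

Next, for $d\geq3$, let $\Phi(x)=(x_1,x_2/(1+x_3),x_3,\ldots,x_d)$. All the coordinate surfaces are hyperplanes, so $\rho_{\{j\}}=1$. The vectors $v_1$ and $v_2$ turn in the planes $\spn(1,x_1)$ and $\spn(x_2,1+x_3)$, whose sum has dimension four, so $\rho_{\{1,2\}}=3$. Counting dimensions of spans gives $\rho_S\leq|S|+1$ for all $S$. Therefore $\gamma=3/2$.

We say that $\Phi$ is \textit{projective} if there are linearly independent affine functions $\ell_0,\ldots,\ell_d$, with $\ell_0\neq0$ on $\Omega$, and univariate functions $h_j$ such that
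\begin{equation}
\Phi_j=h_j(\ell_j/\ell_0),\qquad1\leq j\leq d.
\end{equation}
The following result is proved in Appendix~\ref{appA}.

\stmt{Proposition 2} \textit{(i) We have $\gamma=d$ if and only if some coordinate surface has nonzero Gauss curvature at some point. This property is open and dense among coordinate systems in the $C^2$ topology.}

\textit{(ii) If $\Phi$ is projective then $\gamma=1$. If $d\geq3$ and $\Phi$ is not projective then $\gamma\geq3/2$.}
\medskip

In the plane, Proposition~1 gives $\gamma=1$ when all the coordinate curves are straight, and $\gamma=2$ otherwise.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error bounds using tangent hyperplanes}\label{sec3}

The reason for \eqref{main} is the following. A function in the unit ball of $X^{m,p}$ can oscillate at frequency $\lambda$ in the variables of $S$ with amplitude $\lambda^{-m|S|}$. A ReLU unit bends along a single hyperplane. To follow the oscillation, a shallow network should need a unit within distance $1/\lambda$ of most hyperplanes tangent to the wave fronts, which makes $\lambda^{\rho_S}$ units.

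We prove in Section~\ref{sec31} that this many units are necessary, and in Sections~\ref{sec32} and~\ref{sec33} that the worst of these counts is sufficient. The theorem follows in Section~\ref{sec34}. In both directions we add one variable, a familiar device for homogeneous activations \cite{Bach}. By \eqref{lift}, it turns tangent hyperplanes into frequencies.

\subsection{Approximating curved waves by ridge functions}\label{sec31}

A \textit{ridge function} on $\R^n$, $n\geq2$, is a function $X\mapsto h(\theta\cdot X)$ with $|\theta|=1$ and $h:\R\to\C$ continuous.

\stmt{Proposition 3} \textit{Let $b$ and $\phi$ be smooth real functions on an open set $W\subset\R^n$, and let $X_0\in W$ satisfy $b(X_0)\neq0$ and $\nabla\phi(X_0)\neq0$. Suppose that $(X,t)\mapsto t\nabla\phi(X)$ has rank at least $r+1$ at $(X_0,1)$, where $r\geq1$. There is $c>0$, depending on these data, such that for all large $\lambda$ and every sum $G$ of at most $c\lambda^r$ ridge functions,}
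\begin{equation}
\|b\,e^{i\lambda\phi}-G\|_{L^2(W)}\geq c.
\end{equation}

The proof is in Appendix~\ref{appB}. As in \cite{ES,VJOB}, it compares the Fourier energy of the target with what can be found near a small number of lines. Those papers use a weight with compactly supported Fourier transform, which is not available on a bounded domain. We replace it by filters of small support that annihilate the given ridge functions exactly.

\subsection{Locating the spectrum of a block}\label{sec32}

Fix an open box $U\subset\C^d=\R^{2d}$ containing $\Omega$, so small that $\Phi$ is holomorphic with invertible Jacobian matrix near $\overline U$. The maps $\Psi_S$ extend to $U\times\C^S$. Their maximal complex rank is still $\rho_S+1$, because a minor that vanishes on $\Omega\times\R^S$ vanishes identically. Let
\[
\mathcal C_S=\Psi_S(U\times\C^S),\qquad\Psi=\Psi_{\{1,\ldots,d\}},\qquad\tilde\Phi(x,s)=\Phi(x/s),
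\]
and let $\Sigma=\{s\tilde x:x\in\Omega,\ 1\leq s\leq3\}\subset\R^{d+1}$.

We need to know the frequencies of $e^{i\xi\cdot\tilde\Phi}$ to within a logarithmic distance, also at points where the rank of $D\Psi$ drops. Real integration by parts is too crude for this, but the estimate becomes true if complex gradients are allowed.

\stmt{Proposition 4} \textit{There are a constant $C_0$ and smooth real functions $\chi_R$, $R\geq1$, with the following properties. They equal $1$ on $\Sigma$, their derivatives of each order are bounded uniformly in $R$, and they are supported in a fixed compact subset of $\{(x,s)\in(-1,4)^{d+1}:s>\frac12,\ x/s\in U\}$. If $\xi\in\R^d$ and $\eta\in\R^{d+1}$ satisfy $|\eta-\Psi(z,\xi/s)|\geq C_0R$ for all $z\in U$ and all complex $s$ with $|s|\geq\frac12$, then}
\begin{equation}
\bigg|\int\chi_R(X)\,e^{i\xi\cdot\tilde\Phi(X)-i\eta\cdot X}\,dX\bigg|\leq CR^{(d+1)/2}e^{-R}.
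\end{equation}

The next result shows that passing to complex points does not increase the count of real frequencies. It also shows that tangent hyperplanes cannot focus at a point of $\Omega$, which is what allows us to work in the uniform norm.

\stmt{Proposition 5} \textit{Let $y\in\Omega$, $t\in\R$ and $0<\delta\leq r$, and let $B\subset\R^{d+1}$ be a ball of radius $r$. The set
\begin{equation}
\{\eta\in B:\ \dist(\eta,\mathcal C_S)\leq\delta,\ |\eta\cdot\tilde y-t|\leq\delta\}
\label{slice}
\end{equation}
can be covered by $C(r/\delta)^{\rho_S}$ balls of radius $\delta$.}
\medskip

Both propositions are proved in Appendix~\ref{appC}. For a level $k$ and $R\geq1$, define
\begin{equation}
\Lambda=\{\eta\in\R^{d+1}:\dist(\eta,\Psi(U\times E_k))\leq C_0R\},\qquad E_k=\{\zeta\in\C^d:|\zeta_j|\leq2^{k_j+2}\text{ for all }j\},
\label{Lambda}
\end{equation}
and let $\Lambda^+$ be the set of points within distance $1$ of $\Lambda$. Since $\Psi$ is linear in $\zeta$, the set $\Lambda$ is star-shaped about the origin. We claim that, for all $y\in\Omega$ and $t\in\R$,
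\begin{equation}
\vol\{\eta\in\Lambda^+:|\eta\cdot\tilde y-t|\leq R\}\leq CM,\qquad M=R^{d+1}2^{\gamma|k|_1}.
\label{volume}
\end{equation}
Indeed, number the coordinates so that $k_1\geq\cdots\geq k_d$, and put $k_{d+1}=0$ and $r_j=C_1R\,2^{k_j}$. The $v_j$ are bounded on $U$. So, for a suitable $C_1\geq1$, the set $\Lambda^+$ lies in a ball of radius $r_1$, and within distance $r_{j+1}$ of $\mathcal C_{\{1,\ldots,j\}}$ for every $j$. We apply Proposition~5 for $j=1,\ldots,d$ in turn, with $r=r_j$ and $\delta=r_{j+1}$, to each ball produced by the previous step. The set in \eqref{volume} is then covered by balls of radius $C_1R$, and their number is at most
\begin{equation}
C\prod_{j=1}^d2^{(k_j-k_{j+1})\rho_{\{1,\ldots,j\}}}\leq C\,2^{\gamma\sum_jj(k_j-k_{j+1})}=C\,2^{\gamma|k|_1}.
\end{equation}
This proves \eqref{volume}.

\subsection{Approximating blocks by shallow networks}\label{sec33}

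We now convert \eqref{volume} into a network. The last step is a stratified sampling argument in the spirit of Makovoz \cite{Mak} and Klusowski and Barron \cite{KB}.

\stmt{Proposition 6} \textit{Let $h$ be a block of level $k$ with $\|h\|_{L^2(\T^d)}\leq1$, let $0<\delta\leq1$, and put $J=|k|_1+\log(3/\delta)$. There is a shallow ReLU network that approximates $h\circ\Phi$ uniformly on $\Omega$ with accuracy $\delta$ and has size at most $CJ^{3d+4}\,2^{\gamma|k|_1}\delta^{-1/2}$.}

\prf Let $f=h\circ\Phi$ and $R=\lceil C_2J\rceil$ with $C_2\geq1$. We call a quantity \textit{negligible} if it is bounded by $CR^Ce^{CJ-R/2}$, with $C$ independent of $C_2$. Three negligible errors will occur. We fix $C_2$ so large that their sum is at most $\delta/4$.

\smallskip\textit{Step 1: expansion in ridge functions.} Expand $F=\chi_R\cdot(h\circ\tilde\Phi)$ in a Fourier series on $(-1,2\pi-1)^{d+1}$, with coefficients $c_\eta$, $\eta\in\Z^{d+1}$. The map $(x,s)\mapsto(\Phi(x/s),s)$ is a local diffeomorphism near the fixed compact set that supports $\chi_R$, so
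\begin{equation}
\sum_\eta|c_\eta|^2\leq C.
\label{parseval}
\end{equation}
The moduli of the Fourier coefficients of $h$ add up to at most $C2^{|k|_1/2}$. Hence the derivatives of $F$ up to order $2d+4$ are bounded by $Ce^{CJ}$, and
\[
|c_\eta|\leq Ce^{CJ}(1+|\eta|)^{-2d-4},\qquad\sum_\eta|c_\eta|\leq Ce^{CJ}.
\]
For $\eta\notin\Lambda$, Proposition~4 applies to each frequency of $h$ and gives $|c_\eta|\leq CR^Ce^{CJ-R}$. Taking the geometric mean of the two bounds on $|c_\eta|$, we see that $\sum_{\eta\notin\Lambda}|c_\eta|$ is negligible.

Let $s$ be $2$ plus the mean of $R$ independent uniform variables on $[-1,1]$, and let
\[
K(t)=\mathbb E\,e^{ist}=e^{2it}\sinc^R(t/R).
\]
Then $|K^{(j)}|\leq3^j$ on $\R$, and $|K(t)|\leq e^{-R}$ for $|t|\geq3R$. Since $f(x)=F(s\tilde x)$ for $x\in\Omega$ and $1\leq s\leq3$, averaging over $s$ gives
\begin{equation}
f(x)=\re\sum_\eta c_\eta K(\eta\cdot\tilde x),\qquad x\in\Omega.
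\label{ridge}
\end{equation}
We discard the terms with $\eta\notin\Lambda$. The term $\eta=0$ is a constant, and all the constants in the construction together cost one unit.

\smallskip\textit{Step 2: grouping the frequencies.} For $\eta\neq0$ put $\theta_\eta=\eta/|\eta|_\infty$. For $\mu=1,2,4,\ldots$, partition $[-1,1]^{d+1}$ into cubes of side $1/\mu$. A \textit{bundle} $\tau$ of scale $\mu$ is the set of all $\eta\in\Lambda\cap\Z^{d+1}$ with $\mu\leq|\eta|_\infty<2\mu$ and $\theta_\eta$ in a given cube. Put $b_\tau=\sum_{\eta\in\tau}|c_\eta|$, and ignore the bundles with $b_\tau=0$. At most $CR$ scales occur. A bundle has at most $C$ points for each value of $|\eta|_\infty$, hence at most $C\mu$ in all. By \eqref{parseval} and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{\tau\text{ of scale }\mu}b_\tau^2\leq C\mu.
\label{btau}
\end{equation}
Call a bundle \textit{active} at $y\in\Omega$ if the closure of its cube contains a $\theta$ with $|\mu\theta\cdot\tilde y|\leq3R$. At each scale $\mu$ we have
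\begin{equation}
\#\{\text{bundles}\}\leq CM,\qquad\#\{\text{bundles active at }y\}\leq CM/\mu.
\label{count}
\end{equation}
This is clear for $\mu\leq8$. For larger $\mu$, pick one $\eta$ in each bundle and consider the tube of radius $1$ around the segment $\{s\theta_\eta:\mu/2\leq s\leq\mu\}$. It has volume at least $c\mu$, and it lies in $\Lambda^+$ because $\Lambda$ is star-shaped. A point of the tube determines $\theta_\eta$ to within $C/\mu$, so the tubes have bounded overlap. All the tubes lie in $\{\zeta:|\zeta\cdot\tilde y|\leq C\mu\}$, and those of active bundles lie in $\{\zeta:|\zeta\cdot\tilde y|\leq CR\}$. By \eqref{volume}, these two sets meet $\Lambda^+$ in volumes at most $C\mu M$ and $CM$. This gives \eqref{count}.

\smallskip\textit{Step 3: few directions per bundle.} In the cube of $\tau$, take the tensor grid $\{\theta_{\tau,\nu}\}$ with $R$ Chebyshev points of the first kind in each variable. Let $L_{\tau,\nu}$ be its $R^{d+1}$ Lagrange polynomials. Their univariate factors are bounded by $2$ on the cube. For $\eta\in\tau$ and $x\in\Omega$, the derivative of order $R$ of $\theta\mapsto K(|\eta|_\infty\theta\cdot\tilde x)$ in any one variable is at most $(6\mu)^R$. Interpolating this function on the grid therefore produces an error of at most $CR^d6^R/R!\leq CR^de^{-R}$ at $\theta_\eta$. So, up to another negligible error, \eqref{ridge} becomes
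\begin{equation}
c_0+\sum_{\tau,\nu}P_{\tau,\nu}(\mu\,\theta_{\tau,\nu}\cdot\tilde x),\qquad
P_{\tau,\nu}(t)=\re\sum_{\eta\in\tau}c_\eta L_{\tau,\nu}(\theta_\eta)K\big(|\eta|_\infty t/\mu\big),
\label{profiles}
\end{equation}
where $\mu$ is the scale of $\tau$. Each profile $P=P_{\tau,\nu}$ satisfies $|P'|+|P''|\leq Cb_\tau$ on $\R$, and $|P(t)|\leq Cb_\tau e^{-R}$ for $|t|\geq3R$.

\smallskip\textit{Step 4: random hat functions.} With a small constant $c_*\in(0,1)$, set
\[
e_\mu=c_*\,\delta\,R^{-(d+3)/2}(\mu/M)^{1/2},\qquad n_\tau=\big\lceil R\,(b_\tau/e_\mu)^{1/2}\big\rceil.
\]
Cut $[-3R,3R]$ into $n_\tau$ equal intervals. On such an interval $I=[\alpha,\beta]$, let $\mathcal IP$ be the linear interpolant of $P$ at the endpoints. Then
\[
P(t)=\mathcal IP(t)-\int_IG_I(t,s)P''(s)\,ds,\qquad G_I(t,s)=\frac{(\min(t,s)-\alpha)(\beta-\max(t,s))}{|I|}.
\]
The function $G_I(\cdot,s)$ is a hat with its peak at $s$. Draw $s_I$ uniformly in $I$, independently for all intervals and all profiles, and define
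\[
\widetilde P=\mathcal IP-|I|\,P''(s_I)\,G_I(\cdot,s_I)\quad\text{on }I.
\]
Extend $\widetilde P$ continuously by constants outside $[-3R,3R]$. It is then a constant plus a combination of at most $2n_\tau+1$ ReLU units, and its slope is at most $CRb_\tau$. For $|t|\leq3R$, the error $\widetilde P(t)-P(t)$ has mean zero and modulus at most $C|I|^2b_\tau\leq Ce_\mu$. For $|t|>3R$ it is at most $Cb_\tau e^{-R}$, and the sum of these latter bounds over all profiles is negligible.

Our network is \eqref{profiles} with each $P$ replaced by $\widetilde P$. Fix $y\in\Omega$. Apart from the negligible terms, the error at $y$ is a sum of independent centered variables, which come from active bundles only. By \eqref{count}, the squares of their bounds add up to at most
\[
C\sum_\mu R^{d+1}\,\frac M\mu\,e_\mu^2\leq Cc_*^2\,\delta^2/R.
\]
By Hoeffding's inequality, this sum exceeds $\delta/2$ in modulus with probability at most $2\exp(-R/(Cc_*^2))$. Both $f$ and every realization of the network have Lipschitz constant at most $e^{CR}$, with $C$ independent of $c_*$, and $\delta\geq e^{-R}$. So there is a fixed grid of $e^{CR}$ points on which the maximal error is within $\delta/4$ of the maximal error on $\Omega$. For $c_*$ small enough, a union bound over this grid gives a realization with uniform error at most $\delta$.

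It remains to count the units. At scale $\mu$, H\"older's inequality with \eqref{btau} and \eqref{count} gives $\sum_\tau b_\tau^{1/2}\leq CM^{3/4}\mu^{1/4}$, and so
\[
\sum_\tau n_\tau\leq CM+CR\,e_\mu^{-1/2}M^{3/4}\mu^{1/4}\leq CR^{1+(d+3)/4}M\delta^{-1/2}.
\]
There are $R^{d+1}$ profiles per bundle and at most $CR$ scales. The size is therefore at most $CR^{3d+4}2^{\gamma|k|_1}\delta^{-1/2}$.\cqfd

\subsection{Approximating Korobov functions by shallow networks}\label{sec34}

We can now prove our main result.

\stmt{Theorem 1} \textit{Let $\Phi$ be a coordinate system with effective dimension $\gamma$, let $m\geq1$ and $2\leq q\leq p\leq\infty$, and put $\alpha=\max(\gamma/m,1/2)$. For all sufficiently small $\epsilon>0$,
\begin{equation}
c\,\epsilon^{-\alpha}\leq N_\Phi(\epsilon)\leq C\,\epsilon^{-\alpha}|\log\epsilon|^{C_d},
\end{equation}
where $C_d$ depends only on $d$. If ReLU is replaced by any continuous activation function, then $N_\Phi(\epsilon)\geq c\,\epsilon^{-\kappa_S/(m|S|)}$ for every $S$ with $\kappa_S\geq1$.}

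\prf We begin with the upper bound. Let $\|g\|_{m,p}\leq1$. Composition with $\Phi$ is bounded from $L^p(\T^d)$ to $L^q(\Omega)$. So, by \eqref{blocks}, the blocks with $|k|_1>n$ contribute at most $Cn^{d-1}2^{-mn}$ to $g\circ\Phi$. This is at most $\epsilon/2$ for some $n$ with
\begin{equation}
2^{mn}\leq C\epsilon^{-1}|\log\epsilon|^{d-1}.
\label{cut}
\end{equation}
We approximate each remaining block with accuracy $\epsilon'=\epsilon/(2(n+1)^d)$. Since $p\geq2$, the number $B_k=\max(C2^{-m|k|_1},\epsilon')$ bounds $\|g_k\|_{L^2(\T^d)}$. Proposition~6, with $h=g_k/B_k$ and $\delta=\epsilon'/B_k$, gives a network of size at most
\[
C|\log\epsilon|^{4d+4}\Big(2^{\gamma|k|_1}+2^{(\gamma-m/2)|k|_1}\epsilon^{-1/2}\Big).
\]
By \eqref{cut} and $\gamma/m\leq d$, the first term in parentheses is at most $C\epsilon^{-\gamma/m}|\log\epsilon|^{d(d-1)}$. The second satisfies the same bound if $\gamma>m/2$, and is at most $\epsilon^{-1/2}$ otherwise. Adding these at most $(n+1)^d$ networks proves the upper bound.

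For the lower bound, fix $S$. Choose $\phi=u\circ\Phi_S$ and an interior point $x_0$ at which the level set of $\phi$ has $\kappa_S$ nonzero principal curvatures. Let $b$ be smooth, real and supported inside the open cube, with $b(\Phi(x_0))\neq0$. For $\lambda\geq1$, the real and imaginary parts of
\begin{equation}
c\,\lambda^{-m|S|}\,b(y)\,e^{i\lambda u(y_S)}
\end{equation}
lie in the unit ball of $X^{m,\infty}$, because at most $m|S|$ derivatives can fall on the exponential. Hence there is a network $G$ of size $2N_\Phi(\epsilon)$, with complex outer weights, such that
\begin{equation}
\|(b\circ\Phi)\,e^{i\lambda\phi}-G\|_{L^2(\Omega)}\leq C\epsilon\lambda^{m|S|}.
\label{wave}
\end{equation}
By the homogeneity of ReLU, $sG(x/s)$ coincides for $s>0$ with a sum of $2N_\Phi(\epsilon)$ ridge functions of $(x,s)\in\R^{d+1}$. On the open set $W=\{s\tilde x:x\in(0,1)^d,\ \frac12<s<2\}$, this sum approximates $s\,(b\circ\tilde\Phi)\,e^{i\lambda\tilde\phi}$ in $L^2$ to within $C\epsilon\lambda^{m|S|}$. By \eqref{lift} and Proposition~1, the map $(X,t)\mapsto t\nabla\tilde\phi(X)$ has rank $2+\kappa_S=\rho_S+1$ at $(\tilde x_0,1)$. Take $\lambda=c'\epsilon^{-1/(m|S|)}$, with $c'$ so small that the error is below the constant of Proposition~3. That proposition then gives
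\[
2N_\Phi(\epsilon)>c\lambda^{\rho_S}\geq c\,\epsilon^{-\rho_S/(m|S|)}.
\]
Maximizing over $S$ gives the exponent $\gamma/m$. For a general activation function, we apply Proposition~3 directly to \eqref{wave} in $\R^d$, where $(x,t)\mapsto t\nabla\phi(x)$ has rank at least $\kappa_S+1$.

Finally, the exponent $1/2$ is the usual limit of piecewise linear approximation. Choose a smooth $g$ in the unit ball, supported inside the open cube, with $g\circ\Phi=cx_1^2$ on a small cube. On each segment that crosses this cube in the direction of $x_1$, a network of size $N$ has at most $N+1$ linear pieces. If their lengths are $h_i$, the squared $L^2$ error on the segment is at least $c\sum_ih_i^5\geq c(N+1)^{-4}$. Integrating over the other variables gives $N_\Phi(\epsilon)\geq c\,\epsilon^{-1/2}$.\cqfd

In the setting of \cite{MD}, we obtain the following answer to the question of when depth is needed.

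\stmt{Theorem 2} \textit{Let $m=2$ and $p=q=\infty$, let $\Phi$ be a coordinate system, and let $\epsilon$ be sufficiently small.}

\textit{(i) Networks of depth two and size $C\epsilon^{-1/2}|\log\epsilon|^{C_d}$ approximate every $g\circ\Phi$ with $\|g\|_{2,\infty}\leq1$ with accuracy $\epsilon$.}

\textit{(ii) If $\Phi$ is projective, networks of depth one and the same order of size do so as well. If $d\geq3$ and $\Phi$ is not projective, they need size at least $c\,\epsilon^{-3/4}$.}

\textit{(iii) If some coordinate surface has nonzero Gauss curvature at some point, which is an open and dense condition, networks of depth one need size at least $c\,\epsilon^{-d/2}$. With any continuous activation function they need size at least $c\,\epsilon^{-(d-1)/2}$.}

\prf Parts (ii) and (iii) follow from Theorem~1 and Proposition~2. For (i), apply Theorem~1 in Cartesian coordinates to $g$, and to each $\Phi_j$, which is smooth and hence in $X^{2,\infty}$. We get shallow networks $\widehat g$ and $\widehat\Phi_j$ of the stated size, with uniform errors $\epsilon/2$ and $c\epsilon$. Replacing $\widehat\Phi_j$ by $(\widehat\Phi_j+c\epsilon)/(1+2c\epsilon)$, we may assume that $\widehat\Phi$ maps $\Omega$ into $\Omega$, with error $2c\epsilon$ in each component. Since $g$ has Lipschitz constant at most $\sqrt d$, the network $\widehat g\circ\widehat\Phi$, which has depth two, has accuracy $\epsilon$ when $c$ is small.\cqfd

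In case (iii) the order $\epsilon^{-d/2}$ is exact, without logarithms. Indeed, our functions form a bounded subset of $W^{2,\infty}(\Omega)$, on which shallow ReLU networks of size $N$ achieve uniform error $O(N^{-2/d})$ \cite{MSX}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

We have found the approximation exponent of shallow ReLU networks on Korobov spaces in every analytic coordinate system. The construction of \cite{MD} uses depth to multiply hat functions. Theorem~2 shows that depth is not needed for this purpose, as far as the exponent $1/2$ is concerned. It is needed to straighten the coordinates, and $\gamma$ measures the cost of doing without it.

Several questions remain. We have not tried to optimize the power of the logarithm, and we do not know its correct value for general $\Phi$. The constant in the lower bound degenerates when the curvature tends to zero. For the family \eqref{bent}, it would be interesting to describe the transition from $\epsilon^{-1/2}$ to $\epsilon^{-k/2}$ jointly in $\tau$ and $\epsilon$. The lower bound only uses that $\Phi$ is smooth, while our proof of the upper bound relies on analyticity, and we do not know whether \eqref{main} holds for all $C^\infty$ coordinates. The ranges $q>p$ and $q<2$ are not covered.

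Finally, $\gamma$ is discontinuous, and its smallest value is the exceptional one. Rates for shallow networks that are derived from mixed smoothness therefore depend on the axes being exactly straight. The rate in Theorem~2(i) does not, and this stability is an advantage of depth that cannot be seen in Cartesian coordinates alone.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition 2}\label{appA}

(i) If $|S|\geq2$ then $\rho_S/|S|\leq d/2$. So $\gamma=d$ if and only if $\kappa_{\{j\}}=d-1$ for some $j$. This means that a level set of $\Phi_j$ has nonzero Gauss curvature somewhere, or equivalently that
\[
\det\begin{pmatrix}\nabla^2\Phi_j&\nabla\Phi_j\\\nabla\Phi_j^T&0\end{pmatrix}\neq0
\]
at some point. The condition is open. For density, consider $(1-\tau)\Phi(x)+\tau(|x|^2/d,0,\ldots,0)$, which is a coordinate system for small $\tau>0$. At a fixed interior point, the determinant for $j=1$ is a polynomial in $\tau$ that does not vanish at $\tau=1$. It is therefore nonzero for all small $\tau>0$.

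(ii) If $\Phi$ is projective then $v_j(x)\in\spn(\ell_0,\ell_j)$. So $\Psi_S$ takes its values in a space of dimension $|S|+1$, and $\gamma=1$.

Conversely, let $d\geq3$ and $\gamma<3/2$. Then $\rho_{\{j\}}=1$ and $\rho_{\{i,j\}}=2$ for all $i\neq j$. Take an open set $O\subset\Omega$ that $\Phi$ maps onto a box, and write $t_j=\Phi_j(x)$. The level sets of $\Phi_j$ in $O$ are connected and have no curvature, so each lies in a hyperplane. Hence $v_j(x)$ is a nonzero multiple of $w_j(t_j)$, for some analytic curve $w_j$ in $\R^{d+1}$. At a point where all the $\xi_j$ are nonzero, the range of $D\Psi_S$ is
\[
\sum_{j\in S}L_j(t_j),\qquad L_j=\spn(w_j,w_j').
\]
By \eqref{rank} this space has dimension at least $|S|+1$, and by our assumption equality holds for $|S|\leq2$. In projective terms, the $L_j(t_j)$ are distinct lines, any two of which meet and no three of which are coplanar. Three lines that meet pairwise in distinct points are coplanar, so all the $L_j(t_j)$ pass through one point $\ell_0$. This point is determined by any two of the lines. Since $d\geq3$, it does not depend on any of the $t_j$.

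Shrink $O$ so that the affine function $\ell_0$ does not vanish on it. The affine function $w_j(\Phi_j(x))$ vanishes at $x$, so it is not a multiple of $\ell_0$. Thus $L_j=\spn(\ell_0,w_j)$ and $w_j'\in\spn(\ell_0,w_j)$. It follows that the direction of $w_j$ modulo $\ell_0$ is constant, that is, $L_j=\spn(\ell_0,\ell_j)$ for a fixed $\ell_j$. The $L_j$ span $\R^{d+1}$, so $\ell_0,\ldots,\ell_d$ are linearly independent.

By analyticity, $v_j(x)\in L_j$ throughout a connected open neighborhood $\Omega'$ of $\Omega$ on which $D\Phi$ is invertible. Suppose that $\ell_0(x)=0$ at some $x\in\Omega'$. The $v_j(x)$ are independent and vanish at $x$. At most one of them is a multiple of $\ell_0$, so at least $d-1$ of $\ell_1,\ldots,\ell_d$ vanish at $x$. This leaves finitely many possible points $x$, whereas a hyperplane that meets $\Omega'$ meets it in an infinite set. Hence $\ell_0\neq0$ on $\Omega'$, and $v_j(x)$ is a multiple of $\ell_j-(\ell_j(x)/\ell_0(x))\ell_0$. In other words, $\nabla\Phi_j$ is parallel to $\nabla(\ell_j/\ell_0)$. The level sets of $\ell_j/\ell_0$ in $\Omega$ are convex, so $\Phi_j$ is constant on each of them, and $\Phi$ is projective.\cqfd

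%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition 3}\label{appB}

In this appendix the Fourier transform is unitary, $\|\cdot\|$ is the norm of $L^2(\R^n)$, and constants may depend on $b,\phi,W,X_0$ but not on $\lambda$ or $G$. Let $G=\sum_{i=1}^Nh_i(\theta_i\cdot X)$.

\smallskip\textit{Step 1: the energy is spread over many directions.} Let $w=\nabla\phi(X_0)$ and $H=\nabla^2\phi(X_0)$. The rank assumption says that $P_{w^\perp}H$ has rank at least $r$. By symmetry, $H$ is injective on an $r$-dimensional subspace of $w^\perp$. So there are $c_0>0$ and $0<\beta<|w|/2$ with the following property: whenever $|w'-w|\leq\beta$, some $r$-dimensional subspace $V$ orthogonal to $w'$ satisfies $|Hv|\geq2c_0|v|$ for all $v\in V$.

Replace $W$ by a small relatively compact ball about $X_0$, on which $|\nabla\phi-w|\leq\beta/2$ and the operator norm of $\nabla^2\phi-H$ is at most $c_0$. Fix $\omega\in C_c^\infty(W)$ with $0\leq\omega\leq1$ and $\omega(X_0)=1$, and put
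\[
F=b\,e^{i\lambda\phi}\mathbf 1_W,\qquad u=\omega F,\qquad E=\{\eta:|\eta-\lambda w|\leq\lambda\beta\}.
\]
The norms $\|F\|$ and $\|u\|>0$ do not depend on $\lambda$. We have $\|(\nabla-i\lambda w)u\|\leq\frac12\lambda\beta\|u\|+C$. By Plancherel's theorem and Chebyshev's inequality, $\int_E|\hat u|^2\geq\frac12\|u\|^2$ for large $\lambda$. Let $\nu$ be the image of the measure $\mathbf 1_E|\hat u|^2d\eta$ on the unit sphere under $\eta\mapsto\eta/|\eta|$. We claim that
\begin{equation}
\nu(\text{any cap of radius }1/\lambda)\leq C\lambda^{-r}.
\label{cap}
\end{equation}
We may assume that the cap contains the direction of a point $\lambda w'\in E$. Let $V$ be the corresponding subspace. The points of $E$ whose direction lies in the cap satisfy $|P_V\eta|\leq C$. The measure of the cap is therefore at most
\[
C\int e^{-|P_V\eta|^2/2}|\hat u(\eta)|^2d\eta\leq C\int_V\bigg|\int u(X+v)\overline{u(X)}\,dX\bigg|\,e^{-|v|^2/2}\,dv.
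\]
The phase of the inner integral is $\lambda|v|$ times $(\phi(X+v)-\phi(X))/|v|$. On the support of the integrand, this quotient has uniformly bounded derivatives and a gradient of length at least $c_0$. Integrating by parts $r+1$ times bounds the inner integral by $C(1+\lambda|v|)^{-r-1}$, and \eqref{cap} follows.

Let $Q$ be a real polynomial of degree at most $|w|\lambda$, with norm $1$ in $L^2$ of the uniform probability measure on the sphere. Polynomials of this degree are reproduced on the sphere by a kernel satisfying
\[
|Z(\theta,\theta')|\leq C\lambda^{n-1}(1+\lambda|\theta-\theta'|)^{-n};
\]
see \cite[Sec.~2.6]{DX}. The Cauchy--Schwarz inequality gives $Q(\theta)^2\leq C\int|Z(\theta,\theta')|Q(\theta')^2d\theta'$. Summing \eqref{cap} over a covering of the sphere by caps with bounded overlap gives $\int|Z(\theta,\theta')|d\nu(\theta)\leq C\lambda^{n-1-r}$. Hence
\begin{equation}
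\int Q^2\,d\nu\leq C\lambda^{n-1-r}.
\label{sieve}
\end{equation}

\smallskip\textit{Step 2: filters that annihilate $G$.} Let $a\in(0,1)$ be smaller than the distance from the support of $\omega$ to $\partial W$. It will be fixed below, independently of $\lambda$. Put $L=\lfloor a|w|\lambda/16\rfloor$ and
\[
z(\eta)=1-\sinc^2\Big(\frac{a|\eta|}{4L}\Big),\qquad\Theta(\eta)=\sum_{i=L}^{2L}\binom{2L}{i}z(\eta)^i(1-z(\eta))^{2L-i}.
\]
The function $\Theta$ is a binomial tail probability, so $0\leq\Theta\leq1$. On $E$ we have $|\eta|\geq8L/a$, hence $z\geq3/4$ and $\Theta\geq1/2$. Moreover $\Theta$ vanishes to order $2L$ at the origin. So $|\eta|^{-2L}\Theta(\eta)$ is an even entire function of $|\eta|$, of exponential type at most $a$ and bounded on the real axis. By the Paley--Wiener--Schwartz theorem, it is the Fourier transform of a distribution supported in the ball of radius $a$.

The real homogeneous polynomials of degree $2L$ form a space of dimension $n_L\geq cL^{n-1}$. Since $r\leq n-1$, we may assume $N<n_L$. Choose a basis $Q_1,\ldots,Q_{n_L}$, orthonormal on the sphere, such that $Q_j(\theta_i)=0$ for all $i\leq N$ and all $j>N$. By rotation invariance, $\sum_jQ_j^2=n_L$ on the sphere. Let $\mathcal M$ be the Fourier multiplier with the vector-valued symbol
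\[
\mathbf M(\eta)=n_L^{-1/2}\,|\eta|^{-2L}\,\Theta(\eta)\,\big(Q_j(\eta)\big)_{j>N},\qquad|\mathbf M|\leq1.
\]
We use the classical fact (see, e.g., \cite{LP}) that $Q_j(\nabla)[h(\theta\cdot X)]=Q_j(\theta)h^{(2L)}(\theta\cdot X)$ in the sense of distributions. For $j>N$ it shows that $Q_j(\nabla)(G\mathbf 1_W)$ is supported on $\partial W$. So $\mathcal M(G\mathbf 1_W)$ is supported within distance $a$ of $\partial W$, and
\begin{equation}
\|\omega\,\mathcal MF\|=\|\omega\,\mathcal M(F-G\mathbf 1_W)\|\leq\|F-G\|_{L^2(W)}.
\label{kill}
\end{equation}
Bernstein's inequality, applied to the inner product of $\mathbf M$ with any unit vector, gives $|\mathbf M(\eta)-\mathbf M(\eta')|\leq a|\eta-\eta'|$. On the Fourier side, multiplication by $\omega$ is convolution with a constant multiple of $\hat\omega$. Young's inequality therefore gives
\begin{equation}
\|\mathcal Mu-\omega\,\mathcal MF\|\leq Ca\,\|F\|\int|\zeta|\,|\hat\omega(\zeta)|\,d\zeta\leq\tfrac18\|u\|,
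\label{comm}
\end{equation}
once $a$ is fixed sufficiently small.

\smallskip\textit{Step 3: conclusion.} By \eqref{sieve}, and since $n_L\geq c\lambda^{n-1}$ now that $a$ is fixed,
\[
\|\mathcal Mu\|^2\geq\frac14\int\Big(1-\frac1{n_L}\sum_{j\leq N}Q_j^2\Big)d\nu\geq\frac14\Big(\frac12\|u\|^2-CN\lambda^{-r}\Big).
\]
If $N\leq c\lambda^r$ with $c$ small, then $\|\mathcal Mu\|\geq\frac14\|u\|$. Together with \eqref{kill} and \eqref{comm}, this gives $\|F-G\|_{L^2(W)}\geq\frac18\|u\|$.\cqfd

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Propositions 4 and 5}\label{appC}

The uniformity in both propositions comes from tame geometry. For earlier uses of this principle, see \cite{YC} on covering numbers and \cite{BGZZ} on oscillatory integrals. We call a set or a map \textit{definable} if it is globally subanalytic. These sets form an o-minimal structure \cite{vdDM}. They include everything that can be described by a first-order formula involving polynomials and the restrictions to $U$ of $\Phi$ and its derivatives. A \textit{definable family} consists of the fibers of one definable set over a parameter space, which may be unbounded. We use the following standard facts.

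\begin{itemize}
\item[(F1)] Each member of a definable family of sets is a union of boundedly many cells. Any two points of a cell are joined inside it by a continuous path, and these paths can be taken from one definable family \cite[Ch.~3]{vdD}.\footnote{A cell is homeomorphic to an open cube by a map that depends definably on the parameters. One takes the images of segments.}
\item[(F2)] Each member of a definable family of real functions on $[0,1]$ is $C^1$ and monotone on the intervals obtained by removing boundedly many points \cite[Chs.~3 and 7]{vdD}.
\item[(F3)] A compact definable set has a definable triangulation compatible with a given definable subset. For a definable family of pairs of sets, the parameter space splits into finitely many definable parts, over each of which all the pairs are the images of one of them under a definable family of homeomorphisms (Hardt triviality) \cite[Chs.~8 and 9]{vdD}.
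\item[(F4)] The members of a definable family of subsets of a fixed ball, all of dimension at most $n$, have uniformly bounded $n$-dimensional Hausdorff measure. This follows from uniform finiteness and the Cauchy--Crofton formula; see \cite{YC}.
\item[(F5)] Stokes' formula holds for smooth forms on compact subanalytic chains \cite{Har}; see also \cite[Sec.~4]{OS}.
\end{itemize}

\subsection*{Proof of Proposition 4}

The map $\tilde\Phi$ is holomorphic and definable on the open set
\[
\widehat U=\{(z,s)\in\C^{d+1}:\tfrac12<|s|<4,\ z/s\in U\}.
\]
By \eqref{lift}, the gradient of $\xi\cdot\tilde\Phi$ at $(z,s)$ is $\Psi(z/s,\xi/s)$. Fix $0<a<1/4$ such that the closed complex $4a$-neighborhood of $\Sigma$ lies in $\widehat U$, and set $C_0=6/a$. Let $\chi$ be a smooth real function that equals $1$ within distance $a$ of $\Sigma$ and is supported within distance $2a$. Let $\Delta=\{X\in\R^{d+1}:|X|\leq a\}$ and
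\[
\chi_R=\chi*\big(c_R\,e^{-R|X|^2/a^2}\mathbf 1_\Delta\big),
\]
where $c_R\leq CR^{(d+1)/2}$ normalizes the second factor to have integral $1$. These functions have the required values, supports and derivative bounds. By Fubini's theorem, it is enough to prove for each $X_0$ within distance $2a$ of $\Sigma$ that
\begin{equation}
\bigg|\int_\Delta e^{-\psi(X)}dX\bigg|\leq Ce^{-R},\qquad\psi(Z)=Ra^{-2}Z\cdot Z-i\xi\cdot\tilde\Phi(X_0+Z)+i\eta\cdot Z.
\label{psi}
\end{equation}

We use the method of steepest descent. On the complex ball $B=\{|Z|\leq2a\}$, the hypothesis gives
\begin{equation}
|\nabla\psi|\geq C_0R-4R/a=2R/a.
\label{grad}
\end{equation}
Let $Y_\psi=\{Z\in B:\re\psi(Z)\geq R\}$. On $\Delta$ we have $\re\psi=R|X|^2/a^2$, so $\partial\Delta\subset Y_\psi$. The flow of the vector field $\overline{\nabla\psi}/|\nabla\psi|^2$ increases $\re\psi$ at unit rate, and has speed at most $a/(2R)$. Let each $X\in\Delta$ flow for the time $R-\re\psi(X)$. It moves by at most $a/2$ and so stays in $B$. This defines a continuous map from $\Delta$ to $Y_\psi$ that fixes $\partial\Delta$. Hence the cycle $\partial\Delta$ is a boundary in $Y_\psi$.

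The flow gives no useful bound on the volume of the new contour, so we choose another one. The parameters $(R,\xi,\eta,X_0)$ for which \eqref{grad} holds on $B$ form a definable set, and the pairs $(Y_\psi,\partial\Delta)$ form a definable family over it. Consider one of the finitely many parts given by (F3), with base point $\psi_0$ and homeomorphisms $h_\psi:Y_{\psi_0}\to Y_\psi$ that map $\partial\Delta$ onto itself. Triangulate $(Y_{\psi_0},\partial\Delta)$, and fix a simplicial integer $(d+1)$-chain $\Gamma_0$ with boundary $\partial\Delta$. With the appropriate sign, $\Gamma_\psi=\pm h_\psi(\Gamma_0)$ is a subanalytic chain in $Y_\psi$ with boundary $\partial\Delta$. Its multiplicities are those of $\Gamma_0$ up to sign, and its simplices vary in definable families. By (F4), its volume counted with multiplicities is bounded by a constant.

The form $e^{-\psi}dZ_1\wedge\cdots\wedge dZ_{d+1}$ is closed, hence exact, near $B$. By (F5) it has the same integral over $\Delta$ and over $\Gamma_\psi$. Since $|e^{-\psi}|\leq e^{-R}$ on $\Gamma_\psi$, we obtain \eqref{psi}.\cqfd

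\subsection*{Proof of Proposition 5}

Let $\mathcal Z\subset U\times\C^S$ be the set of points $(z,\xi)$ at which $\xi\neq0$ and $D\Psi_S$ has rank $\rho_S+1$. It is open, dense and definable. Write $\mathcal T(z,\xi)\subset\C^{d+1}$ for the range of $D\Psi_S(z,\xi)$.

\smallskip\textit{Step 1: no focusing.} We first show that, for $(z,\xi)\in\mathcal Z$ and $y\in U$, the functional $\eta\mapsto\eta\cdot\tilde y$ does not vanish identically on $\mathcal T(z,\xi)$. The argument is a variant of the classical proof that the fibers of a Gauss map are linear. Let $A$ and $H$ be as in \eqref{diff}, evaluated at $(z,\xi)$. We have $\Psi_S(z,\xi)\cdot\tilde y=\xi\cdot A(y-z)$. Differentiating in $\xi$ and in $z$, we see that the functional vanishes on $\mathcal T(z,\xi)$ if and only if
\[
A(y-z)=0,\qquad H(y-z)=A^T\xi.
\]
In that case \eqref{diff} shows that $(y-z,-\xi)$ is in the kernel of $D\Psi_S(z,\xi)$.

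Suppose that this happens at a point of $\mathcal Z$. By the constant rank theorem, the fiber of $\Psi_S$ through the point is locally a manifold, its tangent spaces are the kernels of $D\Psi_S$, and $\mathcal T$ is locally constant along it. So the vector field $(z,\xi)\mapsto(y-z,-\xi)$ is tangent to this fiber near the point. Following its integral curve, we find that
\[
\tau\mapsto\Psi_S\big(y+\tau(z-y),\,\tau\xi\big)
\]
is constant near $\tau=1$. Since $U$ is convex, this function is analytic on $[0,1]$, and so it is constant there. It vanishes at $\tau=0$. But $\Psi_S(z,\xi)\neq0$, because $\xi\neq0$ and $D\Phi(z)$ is invertible. This is a contradiction.

It follows that, for $y\in\Omega$, the functional has norm at least $c$ on every $\mathcal T(z,\xi)$, with $c$ depending only on $U$. Otherwise there would be an $e\in\C^{d+1}$ with $|e|<c$ such that $\eta\cdot(\tilde y-e)=0$ on $\mathcal T(z,\xi)$. For $c$ small, $\tilde y-e$ is a nonzero multiple of $(y',1)$ for some $y'\in U$, which we have just excluded.

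\smallskip\textit{Step 2: good projections.} Fix $y\in\Omega$. The kernel of the functional in $\mathcal T(z,\xi)$ has dimension $\rho_S$. Take a basis of this kernel and a minor of order $\rho_S$ of largest modulus. By Cramer's rule, the corresponding set $I$ of $\rho_S$ coordinates satisfies $|\eta|\leq C|\eta_I|$ on the kernel. By Step 1, every $\eta\in\mathcal T(z,\xi)$ is within $C|\eta\cdot\tilde y|$ of the kernel. Hence, with a fixed constant $C_3$,
\begin{equation}
|\eta|\leq C_3|\pi_I\eta|\quad\text{for all }\eta\in\mathcal T(z,\xi),\qquad\pi_I\eta=(\eta\cdot\tilde y,\ \eta_I)\in\C^{\rho_S+1}.
\label{proj}
\end{equation}
Let $\mathcal Z_I$ be the set of points of $\mathcal Z$ at which \eqref{proj} holds for a given $I$. These finitely many sets cover $\mathcal Z$.

\smallskip\textit{Step 3: counting.} Every $\eta$ in the set \eqref{slice} is within $2\delta$ of a point $\Psi_S(\zeta)$ with $\zeta\in\mathcal Z_I$ for some $I$. The vector $\pi_I\eta$ is real, and lies in a fixed box with one side of length $2\delta$ and $\rho_S$ sides of length $2r$. So $\pi_I\Psi_S(\zeta)$ lies in one of $C(r/\delta)^{\rho_S}$ fixed balls $Q\subset\C^{\rho_S+1}$ of radius $\delta$. It remains to show that, for each $I$ and $Q$, the image under $\Psi_S$ of
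\[
\{\zeta\in\mathcal Z_I:\pi_I\Psi_S(\zeta)\in Q\}
\]
is a union of at most $C$ sets of diameter at most $C\delta$.

These sets form a definable family, with parameters $y$ and the center and radius of $Q$. By (F1), each consists of boundedly many cells. Let $\zeta(\tau)$ be one of the paths in a cell provided by (F1). By (F2) it is piecewise $C^1$, and each real coordinate of $\pi_I\Psi_S(\zeta(\tau))$ is monotone on boundedly many intervals. Each of these coordinates stays in an interval of length $2\delta$, so the path $\pi_I\Psi_S(\zeta(\tau))$ has length at most $C\delta$. The velocity of $\Psi_S(\zeta(\tau))$ belongs to $\mathcal T(\zeta(\tau))$. By \eqref{proj}, the path $\Psi_S(\zeta(\tau))$ therefore has length at most $C\delta$ as well. So the image of each cell has diameter at most $C\delta$, as required.\cqfd

\end{document}
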